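# The price of unknown gradient sizes in online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods promise a regret bound in terms of the gradient sizes that actually occur. On a Euclidean ball, such a bound is within a constant factor of what a learner could achieve if it knew the sizes in advance. We ask whether this holds for every decision set and every norm, and show that it does not. With $T$ rounds in dimension $d$, not knowing the unordered list of sizes costs a factor $\Theta(\log^*\min\{T,d\})$ in the worst geometry, where $\log^*$ is the iterated logarithm. If the informed learner also knows the order of the sizes, the factor lies between $(\log T)^{1/3-o(1)}$ and $(\log T)^{1+o(1)}$.

## 1 Introduction

The gradients in a learning problem can differ by many orders of magnitude, and their sizes are not known before training. Optimizers such as AdaGrad [2], [3] and ADAM [4] therefore adapt to the gradients they have seen. Their analyses aim at a regret bound that depends on the observed sizes.

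Bock, Goppold and Weiß [1] revisit the analysis of ADAM. They split the regret into terms and isolate one inequality about the gradient sequence, which they leave as a conjecture:
$$\sum_{t\le T}\frac{\hat m_t^2}{\sqrt{t\hat v_t}}\le C\,\|g_{1:T}\|_2 .$$
Here $\hat m_t$ and $\hat v_t$ are the moving averages of $g_t$ and $g_t^2$, and the right side depends only on the unordered sizes. The inequality fails for $g_t=t^{-1/2}$. Every dyadic scale then adds a constant to the left side, which grows like $\log T$, while the right side grows like $\sqrt{\log T}$. ADAM can in fact have linear regret [5]. The conjecture nevertheless points to a question about all algorithms. Can a learner always avoid paying for each scale separately, and attain the best possible bound in terms of the gradient sizes?

On a Euclidean ball the answer is yes. The minimax regret for known sizes is of order $(\sum_t\|g_t\|^2)^{1/2}$ [6], and adaptive step sizes attain it. Orabona and Pál [7] obtain bounds of this form from any strongly convex regularizer. For general symmetric geometries, Srebro, Sridharan and Tewari [8] match polynomial worst-case rates up to a factor $\log^2T$. Gatmiry, Schneider and Jegelka [9] match the asymptotic coefficient of $\sqrt T$ up to a constant. Together, [7] and [9] give the best multiple of $(\sum_t\|g_t\|^2)^{1/2}$, but this can exceed the regret for known sizes by a factor of order $\sqrt d$, already on a cube with $\ell_1$ gradients. Foster, Rakhlin and Sridharan [10] give a martingale criterion for a proposed bound to be attainable. To our knowledge, the question has not been answered, or explicitly posed, for general geometries.

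To answer it, we reduce the regret bound to a single inequality about the sizes and estimate its terms one at a time. In every geometry, one learner matches all order-free bounds at once, up to a factor $O(\log^*\min\{T,d\})$. This factor cannot be improved. As in the example above, the hard sequences have many scales that contribute equally.

## 2 Online learning

A *geometry* consists of a compact convex set $W\subset\mathbb R^d$ with more than one point and a norm $\|\cdot\|$ for the gradients. We assume $T,d\ge2$. In round $t$ the learner chooses $w_t\in W$ and then sees the gradient $g_t$ of a convex loss at $w_t$. By convexity, linear losses are the worst case, so we define the regret as
$$R(T):=\sum_{t=1}^T\langle g_t,w_t\rangle+h\Big(\sum_{t=1}^Tg_t\Big),\qquad h(x):=\max_{u\in W}\langle -x,u\rangle .$$
The function $h$ is sublinear. Translating and scaling $W$ does not change ratios of regrets. For the upper bounds we may therefore assume $0\in W$ and $\max_{\|g\|\le1}(h(g)+h(-g))=2$. Then $h$ is nonnegative and $2$-Lipschitz.

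We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

## 3 Gradient sizes – known and unknown

### 3.1 The price of adaptivity

**Definition 3.1 (Informed regret).** For $a\in[0,\infty)^T$, let $V(a)$ be the minimax regret over all gradient sequences whose norms are a rearrangement of $a$. Let $V^\to(a)\le V(a)$ be the minimax regret over all sequences with $\|g_t\|=a_t$ for every $t$.

If some learner guarantees $R(T)\le B(\|g_1\|,\dots,\|g_T\|)$ with a symmetric function $B$, then $V\le B$. So $V$ lies below every order-free regret bound.

**Definition 3.2 (Price).** Let $\rho(T,d)$ be the infimum of all $\rho$ such that, in every geometry in $\mathbb R^d$, some learner satisfies
$$R(T)\le\rho\,V(\|g_1\|,\dots,\|g_T\|)\qquad\text{for all }g_1,\dots,g_T\in\mathbb R^d.$$
Define $\rho^\to(T)$ in the same way, with $V^\to$ in place of $V$ and all dimensions allowed.

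### 3.2 Sign processes

Our tool is a constrained form of sequential Rademacher complexity [11].

**Definition 3.3 (Sign process).** A sign process is a finite sequence $(y_t,a_t,\varepsilon_t)$ on a finite filtered probability space. The vector $y_t$ and its *size* $a_t\ge\|y_t\|$ are predictable. The sign $\varepsilon_t\in\{\pm1\}$ is uniform and independent of the past. We put $M:=\sum_t\varepsilon_ty_t$. A step of size $0$ is *idle*.

The process *uses* a finite multiset $c$ if each non-idle step predictably takes an unused element of $c$ that is at least $a_t$. Let $S(c)$ be the supremum of $\mathbb Eh(M)$ over these processes.

The *mass* of a collection of sizes is the sum of their squares. Sizes are *dyadic* if they are zero or integer powers of two. Any predictable selection of steps is again a sign process, with the other steps made idle.

The function $S$ is monotone and positively homogeneous. Since $h$ is sublinear,
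$$S(c\cup c')\le S(c)+S(c'),\qquad \max c\le S(c)\le\sum_{r\in c}r,\qquad \|c\|_2\le\sqrt2\,S(c).\tag{1}$$
For the last inequality, play all elements along a unit vector $g$ with $h(g)+h(-g)=2$ and use Khintchine's inequality $\mathbb E|\sum_i\varepsilon_ic_i|\ge\|c\|_2/\sqrt2$ [12].

We also have
$$S(a)\le V(a).\tag{2}$$
Indeed, an adversary can run a process that uses $a$ and skip its idle steps. When the element $r$ is taken, it plays a random vector of norm exactly $r$ with mean $\varepsilon_ty_t$. It plays the unused elements at the end with random signs. Every learner has expected loss zero, so Jensen's inequality gives expected regret at least $\mathbb Eh(M)$.

Let $S_n$ be the value of $S$ on $n$ ones, and put $\tau(n):=\max_{m\le n}S_m/\sqrt m$. By (1), $\tau(1)=1$, $\tau(n+1)\le2\tau(n)$ and $\tau(n)\le\sqrt n$. John's theorem gives a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$, so $S_n\le2\sqrt{dn}$. Hence
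$$\tau(T)\le2\sqrt{\min\{T,d\}}.\tag{3}$$

## 4 Regret proof

We begin by recalling the criterion of [10] in the form we need. We write $\mathbb E_{t-1}$ for the expectation given $g_1,\dots,g_{t-1}$.

**Lemma 4.1.** *Let $\mathcal G$ be a set of gradient sequences of length $T$ and let $B:\mathcal G\to\mathbb R$. Suppose that every finitely supported random sequence in $\mathcal G$ satisfies*
$$\mathbb E\,h\Big(\sum_t(g_t-\mathbb E_{t-1}g_t)\Big)\le\mathbb EB(g).$$
*Then some learner has $R(T)\le B(g)$ for all $g\in\mathcal G$.*

*Proof.* For a prefix $g_{1:t}$, let $U_t$ be the supremum of
$$\mathbb E\Big[h\Big(\sum_{s\le T}g_s\Big)-\sum_{s>t}h(\mathbb E_{s-1}g_s)-B(g)\Big]$$
over its finitely supported continuations in $\mathcal G$. Sublinearity gives $U_0\le0$. Each $U_t$ is finite, because $U_t-\sum_{s\le t}h(g_s)\le U_0$. Every finitely supported law of the next gradient satisfies
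$$\min_{w\in W}\mathbb E[\langle g_t,w\rangle+U_t]=\mathbb EU_t-h(\mathbb Eg_t)\le U_{t-1}.$$
The set $W$ is compact, and the payoff is affine in $w$ and in the law. The minimax theorem therefore gives $w_t$ with $\langle g_t,w_t\rangle+U_t\le U_{t-1}$ for every admissible $g_t$. Summing over $t$ proves the claim. ∎

The next lemma says that small steps can imitate large ones. The idea is familiar from the study of equal-norm type 2 in Banach spaces; see [13].

**Lemma 4.2.** *Let $c^1,\dots,c^K$ be disjoint parts of a multiset $c$, and let $\Lambda\in\mathbb N$. Suppose that the non-idle steps of a sign process are predictably divided into $K$ bands. In band $i$, let every size be at least $\max c^i$ and let the mass be at most $\Lambda\|c^i\|_2^2$. Then $\mathbb Eh(M)\le3\Lambda S(c)$.*

*Proof.* We build a process that uses $2\Lambda$ copies of $c$. For a step $t$ in band $i$, take unused elements from the copies of $c^i$ until their mass reaches $a_t^2$. This mass is at most $2a_t^2$, so the supply suffices.

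Let $Z_t$ be the sum of these elements with independent signs, and let $\mu_t\ge a_t/\sqrt2$ be the conditional mean of $|Z_t|$. Spend each element $r$ on the vector $ry_t/(\sqrt2\mu_t)$, whose norm is at most $r$. Continue the original process with $\varepsilon_t:=\operatorname{sign}Z_t$, tossing a coin if $Z_t=0$.

This sign is uniform and independent of $|Z_t|$. Given the whole original process, the new sum therefore has mean $M/\sqrt2$. Jensen's inequality and (1) give $\mathbb Eh(M)\le\sqrt2\cdot2\Lambda S(c)$. ∎

We also need a union bound. It is in the spirit of the tail bounds in [14].

**Lemma 4.3.** *Let $\mathcal A_1,\dots,\mathcal A_J$ be sets of size sequences of length $T$. For each $j$, suppose that every sign process with sizes in $\mathcal A_j$ has $\mathbb Eh(M)\le v$. Then every sign process with sizes in $\bigcup_j\mathcal A_j$ and mass at most $\sigma^2$ has*
$$\mathbb Eh(M)\le v+3\sigma\sqrt{\ln J}.$$

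*Proof.* Let $U^j(x;a_{1:t})$ be the supremum of $\mathbb Eh(x+M')$ over sign processes whose sizes continue $a_{1:t}$ inside $\mathcal A_j$. It is $-\infty$ if there is no continuation. Otherwise it is at most $h(x)+v$ and $2$-Lipschitz in $x$. For $\|y\|\le a_t$, concatenation gives
$$\tfrac12U^j(x+y;a_{1:t})+\tfrac12U^j(x-y;a_{1:t})\le U^j(x;a_{1:t-1}).$$
Let $M_t$ be the partial sums and let $\lambda>0$. Since $a_t$ is predictable and $\cosh z\le e^{z^2/2}$, the sequence
$$\exp\Big(\lambda U^j(M_t;a_{1:t})-2\lambda^2\sum_{s\le t}a_s^2\Big)$$
is a supermartingale with initial value at most $e^{\lambda v}$. On each path, some $U^j$ ends at $h(M)$. Thus $\mathbb Ee^{\lambda h(M)}\le Je^{\lambda v+2\lambda^2\sigma^2}$. Apply Jensen's inequality and optimize $\lambda$. ∎

There are too many size sequences to apply this bound to them directly. The following lemma replaces them by a number of mixtures that does not depend on how many sequences there are. Its first step is the tournament game argument, which is also used for dominating sets in majority tournaments [15].

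**Lemma 4.4.** *Let $X$ be a finite set and $s_1,\dots,s_K:X\to[0,\infty]$. There is a list of at most $e^{36K^2}$ probability distributions on $X$ such that, for each $x\in X$, some $Q$ in the list satisfies*
$$Q\{c:s_i(c)\le s_i(x)\}\ge\tfrac18\qquad\text{for all }i\le K.$$

*Proof.* There are $\binom{3K}{K}\le8^K$ vectors $\lambda\in\mathbb N_0^K$ with $\|\lambda\|_1\le2K$. For each of them, the payoff $P(c,x):=\sum_i\lambda_i\mathbf 1\{s_i(c)\le s_i(x)\}$ satisfies $P(c,x)+P(x,c)\ge\|\lambda\|_1$. Copying the opponent's mixed strategy thus earns at least $\|\lambda\|_1/2$. By the minimax theorem, one distribution $Q_\lambda$ earns this much against every $x$.

Fix $x$, and let $p_\lambda\in[0,1]^K$ have the entries $Q_\lambda\{s_i(c)\le s_i(x)\}$. For a probability vector $\mu$, put $\lambda_i=\lfloor2K\mu_i\rfloor$. Then $\|\lambda\|_1\ge K$, and so
$$\langle\mu,p_\lambda\rangle\ge\frac{\langle\lambda,p_\lambda\rangle}{2K}\ge\frac14 .$$
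By the minimax theorem again, some convex combination of the $p_\lambda$ has all entries at least $1/4$. By Carathéodory's theorem, $K+1$ terms suffice.

Round their weights down to multiples of $1/(16K)$, and give the remaining weight to any term. Each entry loses at most $(K+1)/(16K)\le1/8$. We may therefore take as our list all averages of $16K$ of the $Q_\lambda$, with repetition. Its length is at most $8^{16K^2}\le e^{36K^2}$. ∎

**Lemma 4.5.**

*(i) If every element of $c$ occurs at least $N$ times, then $\tau(N)\|c\|_2\le3S(c)$.*

*(ii) If a sign process has dyadic sizes, mass at most $\sigma^2$, and at most $N$ steps of each positive size, then $\mathbb Eh(M)\le5\sigma\tau(N)$.*

*Proof.* (i) For $m\le N$, the number $r=\|c\|_2/\sqrt m$ is at least $\max c$. Lemma 4.2 with $K=\Lambda=1$ gives $rS_m\le3S(c)$.

(ii) Put $r=\sigma/\sqrt N$. By Lemma 4.2, with $c$ consisting of $N$ copies of $r$, the steps of size at least $r$ contribute at most $3rS_N$. Each dyadic size $r'<r$ contributes at most $r'S_N$. These contributions add up to at most $2rS_N$. ∎

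We can now prove the inequality that takes the place of the conjecture in [1]. Put $\Gamma:=264\log^*\min\{T,d\}$.

**Theorem 4.6.** *Every sign process of length $T$ with dyadic sizes $a=(a_1,\dots,a_T)$ satisfies*
$$\mathbb Eh(M)\le4\Gamma\;\mathbb ES(a).$$

*Proof.* It suffices to show that
$$S(a)\le1\text{ on every path}\quad\Longrightarrow\quad\mathbb Eh(M)\le\Gamma.\tag{4}$$
To see this, let epoch $e\in\mathbb Z$ consist of the steps with $2^{e-1}<S(a_{1:t})\le2^e$. This selection is predictable. Conditioning on the start of the epoch and rescaling (4) bounds its contribution by $\Gamma2^e\,\mathbb P(S(a)>2^{e-1})$. The sum over $e$ is at most $4\Gamma\,\mathbb ES(a)$.

Now assume $S(a)\le1$ on every path. Let $\kappa_1=4$ and $\kappa_{j+1}=2^{\kappa_j}$. Put $N_0=0$. For $j\ge1$, let $N_j$ be the first $n\le T$ with $\tau(n)\ge\kappa_j$, or $T$ if there is none. In both cases $\tau(N_j)\le2\kappa_j$.

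A non-idle step belongs to *generation* $j$ if it is the $\nu$-th step of its size and $N_j<\nu\le N_{j+1}$. This is predictable. A generation $j\ge1$ can occur only if $\kappa_j\le\tau(T)$. Since $\log^*\kappa_j=j+1$, (3) shows that there are at most $\log^*\min\{T,d\}$ generations. We show that each contributes at most $264$.

Generation $0$ has mass at most $2$ by (1). By Lemma 4.5(ii), it contributes at most $40\sqrt2$.

Fix a generation $j\ge1$ that occurs, and put $K=\kappa_j$. Make all other steps idle, and let $X$ be the finite set of resulting size sequences. Each remaining size occurred more than $N_j$ times on the original path. Monotonicity and Lemma 4.5(i) give
$$S(c)\le1,\qquad\|c\|_2\le3/K\le1\qquad(c\in X).\tag{5}$$

For $1\le i\le K$, let $s_i(c)$ be the smallest $s$ with $\sum_{c_t\le s}c_t^2\ge4^{-i}$, or $\infty$ if there is none. Apply Lemma 4.4 to these functions. For $Q$ in the list, let $q_i\in[0,\infty]$ be the smallest value with
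$$p_i:=Q\{s_i(c)\le q_i\}\ge\tfrac18 .$$
Then $q_0:=\infty\ge q_1\ge\dots\ge q_K>0$. Let $\mathcal A_Q$ be the set of dyadic size sequences $a$ in which each positive size occurs at most $N_{j+1}$ times and
$$\sum_{a_t<q_i}a_t^2\le4^{-i}\qquad(0\le i\le K).$$
These sets cover $X$, because the distribution that Lemma 4.4 assigns to $x\in X$ has $q_i\le s_i(x)$ for $1\le i\le K$. The case $i=0$ follows from (5).

Consider any sign process with sizes in one fixed $\mathcal A_Q$. Let $M^i$ be the sum over the band $q_i\le a_t<q_{i-1}$, which has mass at most $4^{1-i}$. Let $I$ be the set of $i\in\{1,\dots,K\}$ with $q_i\le2^{-i-1}$. Then
$$\mathbb Eh(M)\le\underbrace{\mathbb Eh\Big(\sum_{a_t<q_K}\varepsilon_ty_t\Big)}_{①}+\underbrace{\mathbb Eh\Big(\sum_{i\notin I}M^i\Big)}_{②}+\underbrace{\mathbb Eh\Big(\sum_{i\in I}M^i\Big)}_{③}.$$

*Term ①.* Lemma 4.5(ii) gives $①\le5\cdot2^{-K}\tau(N_{j+1})\le10$.

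*Term ②.* In a band $i\notin I$, all sizes exceed $2^{-i-1}$. Their sum is therefore at most $4^{1-i}2^{i+1}=8\cdot2^{-i}$. Since $\mathbb Eh(\varepsilon_ty_t)\le\mathbb Ea_t$, we get $②\le8$.

*Term ③.* For $c\in X$, put $I(c):=\{i\in I:s_i(c)\le q_i\}$. By the definition of $p_i$,
$$\sum_{i\in I}M^i=8\;\mathbb E_{c\sim Q}\sum_{i\in I(c)}\frac{M^i}{8p_i}.\tag{6}$$
Fix $c$ and sort it increasingly. Let $P_i$ be its shortest initial segment of mass at least $4^{-i}$, when one exists. For $i\in I(c)$, the largest element of $P_i$ is $s_i(c)\le q_i\le2^{-i-1}$. Hence $P_{i+1}$ has mass at most $2\cdot4^{-i-1}$.

The parts $c^i:=P_i\setminus P_{i+1}$, $i\in I(c)$, are disjoint. Each has mass at least $4^{-i}/2$ and elements at most $q_i$. Dividing the vectors by $8p_i\ge1$ leaves the sizes valid. So Lemma 4.2 applies to the inner sum in (6) with $\Lambda=8$. Convexity of $h$ and (5) give $③\le8\cdot24=192$.

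The three terms add up to at most $210$. By Lemma 4.3 and (5), generation $j$ contributes at most
$$210+3\cdot\frac3K\cdot6K=264 .$$
This proves (4). ∎

The regret bound follows by sequential symmetrization, as in [11].

**Corollary 4.7.** *In every geometry, some learner satisfies, for all gradient sequences,*
$$R(T)\le576\,\Gamma\,S(\|g_1\|,\dots,\|g_T\|)\le576\,\Gamma\,V(\|g_1\|,\dots,\|g_T\|).$$
*In particular, $\rho(T,d)=O(\log^*\min\{T,d\})$.*

*Proof.* We check the condition of Lemma 4.1. Generate a given finitely supported sequence as follows. In round $t$, draw two independent vectors from the conditional law of $g_t$. Name them $x_t,x_t'$ so that $\|x_t\|\ge\|x_t'\|$. Draw a sign $\varepsilon_t$, and let $(g_t,g_t')$ be $(x_t,x_t')$ if $\varepsilon_t=1$ and $(x_t',x_t)$ otherwise.

Then $g$ has the required law, and $\mathbb E[g_t'\mid g_{1:T}]=\mathbb E_{t-1}g_t$. Put $y_t=(x_t-x_t')/2$, and let $a_t$ be $\|x_t\|$ rounded up to a dyadic size. Jensen's inequality and Theorem 4.6 give
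$$\mathbb Eh\Big(\sum_t(g_t-\mathbb E_{t-1}g_t)\Big)\le2\,\mathbb Eh(M)\le8\Gamma\,\mathbb ES(a).\tag{7}$$

Let $a^+$ be the multiset of sizes at the steps with $\varepsilon_t=1$. Then $S(a^+)\le2S(\|g_1\|,\dots,\|g_T\|)$. Call the $\nu$-th step of size $r>0$ *unlucky* if fewer than $\nu/4$ of the first $\nu$ steps of that size have sign $+1$. The other steps fit into four copies of $a^+$, so
$$S(a)\le4S(a^+)+\sum_{t\text{ unlucky}}a_t.$$

Given that the size $r$ occurs, its successive signs extend to an independent uniform sequence. By Hoeffding's inequality, the expected number of its unlucky steps is then at most $\sum_{\nu\ge1}e^{-\nu/8}\le8$. Also, $\mathbb P(r\text{ occurs})\le2\,\mathbb P(r\in a^+)$. Since the sizes are dyadic,
$$\mathbb E\sum_{t\text{ unlucky}}a_t\le16\sum_rr\,\mathbb P(r\in a^+)\le32\,\mathbb E\max a^+\le32\,\mathbb ES(a^+).$$
Thus $\mathbb ES(a)\le72\,\mathbb ES(\|g_1\|,\dots,\|g_T\|)$. Now (7), Lemma 4.1 and (2) give the claim. ∎

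## 5 Optimality proof

In our hard examples, the sizes of later gradients reveal the signs of earlier ones.

**Definition 5.1 (Tree geometry).** Take a finite rooted tree. Each inner node $v$ has its own block of $n_v$ coordinates, a weight $\omega_v$, a size $\alpha_v$, and one child for each $\xi\in\{\pm1\}^{n_v}$. For a leaf $z$, let $u_z$ equal $\omega_v\xi$ on the block of $v$ whenever the path to $z$ leaves $v$ through the child $\xi$. Let $u_z$ vanish elsewhere. We use the $\ell_1$ norm and $W=\operatorname{conv}\{-u_z\}$, so that $h(x)=\max_z\langle x,u_z\rangle$.

An adversary can walk down this tree. At $v$ it draws $\xi$ uniformly, plays $\alpha_v\xi_ie_{v,i}$ for $i=1,\dots,n_v$, and moves to the child $\xi$. After reaching a leaf it plays zeros. Every learner has expected loss zero. Hence, if
$$\sum_{v\text{ on the path}}n_v\alpha_v\omega_v=L\quad\text{for every path},\tag{8}$$
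then every learner has regret at least $L$ on some path. The same holds for the expected regret of a randomized learner. It remains to show that the informed regret is bounded for every path.

**Theorem 5.2.** $\rho(T,d)=\Theta(\log^*\min\{T,d\})$.

*Proof.* The upper bound is Corollary 4.7. For the lower bound, build a tree of depth $L$, numbering the inner nodes $k=1,2,\dots$ in breadth-first order. Set
$$n_k=16^{k^2},\qquad\omega_k=n_k^{-1/4}=2^{-k^2},\qquad\alpha_k=n_k^{-3/4}.$$
Then (8) holds.

Fix a leaf $z$, with inner path $P$ and size sequence $a$. We show that $V(a)\le4$. Take a finitely supported random gradient sequence whose norms are a rearrangement of $a$. For $k\in P$, let $\chi_{t,k}$ indicate the event $\|g_t\|_1=\alpha_k$, and put
$$D^k=\sum_t\big(g_t\chi_{t,k}-\mathbb E_{t-1}[g_t\chi_{t,k}]\big),\qquad Y_k=\sum_t(\mathbb E_{t-1}\chi_{t,k}-\chi_{t,k}).$$
We have $\sum_t\chi_{t,k}=n_k$ and $\mathbb EY_k=0$. Orthogonality of martingale differences and the triangle inequality give
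$$\mathbb E\|D^k\|_2^2\le\omega_k^2,\qquad\mathbb EY_k^2\le n_k,\qquad\omega_k\|D^k\|_1\le2+Y_k/n_k .$$
By Lemma 4.1, it suffices to bound $\mathbb E\max_{z'}\sum_{k\in P}\langle D^k,u_{z'}\rangle$. We split each inner product into three terms.

*Term ①: blocks $j<k$.* On these blocks, $u_{z'}$ has Euclidean norm at most $\sum_{j<k}2^{j^2}\le2\cdot2^{(k-1)^2}$. By Cauchy–Schwarz, they contribute at most $\sum_{k\ge2}4^{1-k}=1/3$.

*Term ②: blocks $j>k$.* The entries of $u_{z'}$ are at most $\omega_{k+1}$ in absolute value. These blocks contribute at most $\sum_k2\omega_{k+1}/\omega_k\le1/3$.

*Term ③: block $k$.* Let $k'$ be the last inner node shared by the paths to $z$ and $z'$. For $k\in P$ below $k'$, the term vanishes. For $k=k'$, it is at most $2+|Y_{k'}|/n_{k'}$. For $k$ above $k'$, the vector $u_{z'}$ agrees on block $k$ with the fixed vector $u_z$. The term then equals a scalar martingale that does not depend on $z'$ and has second moment at most $n_k(\alpha_k\omega_k)^2=1/n_k$. The total contribution is at most $2+2\sum_kn_k^{-1/2}\le2+2/3$.

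Thus $V(a)\le4$ for every path, and the price in this geometry is at least $L/4$.

If the first $\ell$ levels have $m$ nodes, the next level has at most $m\,2^{16^{m^2}}$. Each level therefore adds $O(1)$ to the iterated logarithm of the dimension. So the dimension $d_L$ satisfies $\log^*d_L=O(L)$, and every walk takes at most $d_L$ rounds. Extra coordinates on which $W$ vanishes, and extra rounds of size zero, do not affect the proof. Choose the largest $L$ with $d_L\le\min\{T,d\}$. If there is none, use $\rho\ge1$. ∎

Knowing the order of the sizes is worth much more.

**Theorem 5.3.** *There are constants $c_0,C_0>0$ such that, for all large $T$,*
$$c_0\Big(\frac{\log T}{\log\log T}\Big)^{1/3}\le\rho^\to(T)\le C_0\log T\,\log^*T .$$

*Proof.* Suppose that $n$ entries of $a$ lie in $(r/2,r]$. They contribute at most $rS_n$ to $S(a)$, while the argument for (2) gives $V^\to(a)\ge rS_n/2$. The entries below $\max a/T$ contribute at most $\max a\le V^\to(a)$. Hence $S(a)=O(\log T)\,V^\to(a)$, and Corollary 4.7 gives the upper bound.

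For the lower bound, let $L$ be large, $r=L^2$ and $\Lambda=L^4$. Let
$$m_1,\ N_{1,1},\dots,N_{1,r},\ m_2,\ N_{2,1},\dots,N_{L,r}$$
be the successive powers $\Lambda^4,\Lambda^8,\dots$. The tree has $L$ stages, and stage $\ell$ has $m_\ell$ levels. Each node at which stage $\ell$ starts receives a word $c\in\{1,\dots,r\}^{m_\ell}$. In its subtree, the nodes on the $p$-th level of the stage have *type* $N=N_{\ell,c_p}$ and
$$n_v=N/m_\ell,\qquad\omega_v=N^{-1/4},\qquad\alpha_v=N^{-3/4}.$$
Each stage contributes $1$ to (8) and takes at most $N_{\ell,r}$ rounds. A path has at most $N$ coordinates of type $N$. We can take $T=2N_{L,r}$, so $\log T=O(L^3\log L)$.

We choose the words independently and uniformly, stage by stage, and use the standard counting argument for common subsequences. Put $m=m_\ell$ and $k=8m/L$. For words $c,c'$ at different starting nodes, consider indices with
$$p_1<\dots<p_k,\qquad p_1'\le\dots\le p_k',\qquad c_{p_i}=c'_{p_i'}\ \text{ for all }i.\tag{9}$$
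They exist with probability at most $\binom mk\binom{2m}kr^{-k}\le(2e^2/64)^k\le4^{-k}$. There are at most $2^{2m/\Lambda^4}$ starting nodes, and so fewer than $4^k$ ordered pairs. We may therefore fix words for which (9) never occurs.

Fix a leaf $z$ with size sequence $a$. By Lemma 4.1 and the symmetrization in (7), $V^\to(a)$ is at most twice the supremum of $\mathbb Eh(M)$ over sign processes with these deterministic sizes. By Jensen's inequality, we may replace $y_t$ by a random vertex $\pm a_te_i$ of the $\ell_1$ ball with mean $y_t$. Each non-idle step then *touches* one node.

A step of size $N^{-3/4}$ has type $N$. It *fits* if the touched node has the same type. We split $\langle M,u_{z'}\rangle$ into four terms and bound the expected maximum of each over $z'$.

*Term ①: steps that do not fit.* There are at most $N$ steps of type $N$. On nodes of larger type, they contribute at most $N\cdot N^{-3/4}\cdot N^{-1/4}/\Lambda=1/\Lambda$. On nodes of smaller type, $u_{z'}$ has Euclidean norm at most $2N^{1/4}/\Lambda$, and the sum of the steps has expected Euclidean norm at most $N^{-1/4}$. Over all $L^3$ types, this gives at most $3L^3/\Lambda\le1$.

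A fitting step of type $N$ contributes at most $1/N$ in absolute value. Within stage $\ell$, these bounds sum to at most $1$, and their squares sum to at most $1/N_{\ell,1}$.

*Term ②: fitting steps in stages where both paths have the same starting node.* The last such stage contributes at most $1$. In the earlier ones, $u_{z'}$ agrees with the fixed vector $u_z$. They contribute at most $\sum_\ell N_{\ell,1}^{-1/2}\le1$.

In each remaining stage, consider the fitting steps that touch the path to $z'$. Call such a step *late* if an earlier one touched a deeper node.

*Term ③: steps that are not late.* Their depths are nondecreasing. The rounds of the stage form $m_\ell$ runs, one for each node on the path to $z$, and each run contributes at most $1/m_\ell$. If $k$ runs contained such a step, we would obtain (9). Each stage therefore contributes at most $8/L$, and the total is at most $8$.

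*Term ④: late steps.* Let $J$ be a fixed set of at most $m_\ell$ rounds of stage $\ell$. Let $v$ be the node touched in the last round of $J$ before $t$. All vectors $u_{z'}$ with $z'$ below $v$ agree on the blocks of the strict ancestors of $v$. Let $u_t^J$ be this common vector, extended by zero, and put $u_t^J=0$ if there is no such round. The sequence $u_t^J$ is predictable.

For a given $z'$, take as $J$ the rounds in which the considered steps set a new depth record. The late steps then contribute exactly $\sum_t\varepsilon_t\langle y_t,u_t^J\rangle$, summed over the fitting steps of the stage. For each fixed $J$, this sum is a martingale. There are at most $(T+1)^{m_\ell}$ sets $J$, including the empty one. The Azuma–Hoeffding exponential moment bound shows that the expected maximum over $J$ is at most
$$\sqrt{2m_\ell\ln(T+1)/N_{\ell,1}}=\sqrt{2\ln(T+1)}\,/\Lambda^2 .$$
For large $L$, the sum over all stages is at most $1$.

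Altogether $V^\to(a)\le2(1+2+8+1)=24$ for every path. So $\rho^\to(T)\ge L/24$ with $\log T=O(L^3\log L)$. Appending rounds of size zero covers all larger $T$. ∎

## 6 Conclusion and outlook

Adapting to the gradient sizes is not free in every geometry, but it is very nearly free for order-free regret bounds. One learner matches all of them up to a factor of order $\log^*\min\{T,d\}$, and in some geometries no learner does better.

Our learner comes from a minimax argument. We make no claim about its efficiency and have not optimized the constants. We have also not determined the exact price when the order of the sizes is known: the exponent of $\log T$ lies between $1/3$ and $1$. Finally, our hard decision sets are not the dual unit balls of the gradient norm. Whether the price is bounded for such dual pairs remains open.
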